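# Random Rates of Convergence in Distribution Regression with Instruments and Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IV estimators of the probit distribution regression model are known to be $\sqrt n$-consistent on compact sets of thresholds, but they are meant to be computed at every observed outcome and then monotonized. This paper determines the accuracy of the resulting curves. With a bounded continuous instrument, the rate of convergence is random: the uniform error is $n^{-r_n}$, where $r_n$ has an explicit nondegenerate limit law with mass arbitrarily close to zero. With a discrete instrument, uniform consistency fails. Monotonization changes the rate, and the choice of method matters. Inverting the estimated quantile function can be inconsistent even pointwise. Isotonic regression restores the exponent $1/2$ exactly when a variance ratio $\kappa$ is at least $1$, and sorting does so exactly when $\kappa\ge1/2$.

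**JEL Classification:** C14, C26

**Keywords:** Control function, extreme order statistics, isotonic regression, rearrangement

## 1. Introduction

Distribution regression (DR) estimates a conditional distribution function by fitting one binary response model per threshold (Foresi and Peracchi, 1995; Chernozhukov et al., 2013). Wied (2022) extends it to an endogenous regressor by means of IV probit fits. He recommends using all observed outcomes as thresholds and offers two ways to make the fitted values monotone. This last step is regarded as a finite-sample correction, and its analysis for isotonic regression is left open.

On a fixed compact set of thresholds, this view is well founded. Control function DR estimators have Gaussian limits there (Chernozhukov et al., 2020; Wied, 2022), and rearrangement and isotonic regression never increase the error (Chernozhukov et al., 2009). For strictly increasing targets, first-order equivalence with the initial estimator is known for rearrangement (Chernozhukov et al., 2010), monotone envelopes (Daouia and Park, 2013) and isotonic regression (Westling et al., 2020). Mayer and Wied (2026) obtain it for IV-based DR on compact intervals. Dette et al. (2026) show that rearrangement behaves differently when the target is flat.

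None of these results covers the procedure with all $n$ thresholds. Its first fit has a single success, and monotonization passes the errors of such fits on to other thresholds. We therefore ask how accurate the complete curve is, and whether the answer depends on how it is monotonized.

The present paper finds the exact polynomial order of the uniform error in a correctly specified model with a strong instrument. With a continuous instrument, the exponent does not converge to a constant, although all probit fits exist. The same holds for the mean of the estimated distribution. We are not aware of an earlier random exponent for a DR or control function estimator. Monotonization can gain a power of $n$, and different methods gain different powers.

Several ideas in the proofs have precedents. Binary regression with few successes approaches an exponential family fit (Owen, 2007; Sei, 2014). Poisson limits are combined with convexity in extremal quantile regression (Chernozhukov, 2005). Deterministic rates governed by relative tail thickness appear in Khan and Tamer (2010). The random variable behind our exponent also describes the Grenander estimator at the boundary (Woodroofe and Sun, 1993), where it is a multiplicative factor.

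Section 2 sets out the model. Section 3 treats the unconstrained estimators and Section 4 their monotone versions. Section 5 evaluates the limit laws in an example, and Section 6 concludes. Assumptions and proofs are in the Appendix.

## 2. Model

Let $Y$ be the outcome, $Y_2$ an endogenous regressor, $X\in\mathbb R^{d-1}$ exogenous regressors and $Z$ a scalar instrument. Write $W=(X',Z)'$. The model of Wied (2022) is
$$
\begin{aligned}
1\{Y\le y\}&=1\{\beta_0(y)+X'\beta_1(y)+Y_2\beta_2(y)+U(y)\ge0\},\\
Y_2&=\gamma_0+X'\gamma_1+Z\gamma_2+V .
\end{aligned}\tag{2.1}
$$
Given $W$, the pair $(U(y),V)$ is centered normal with variances $1$ and $\sigma^2$ and correlation $\rho\in(-1,1)$. For fixed $(x,y_2)$, the target is the structural distribution function
$$F(y)=\Phi\big(\beta_0(y)+x'\beta_1(y)+y_2\beta_2(y)\big).$$

**Remark 1.** The function $\beta_2$ is necessarily constant. Given $W$, the probit index of $P(Y\le y\mid W,V)$ is affine in $V$ with slope $(\beta_2(y)+\rho/\sigma)/\sqrt{1-\rho^2}$. The indices at two thresholds are ordered for all real values of $V$, so their slopes agree. $\square$

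Put $\lambda=\sigma\beta_2$ and
$$q(u)=1+2\rho\lambda u+\lambda^2u^2>0,\qquad \kappa=q(1),\qquad \xi(t)=\frac{\kappa}{q(-t)}.$$
A special case of (2.1) is the *linear model* $Y=b_0+X'b_1+b_2Y_2+e$ with normal errors. There
$$\kappa=\frac{\operatorname{Var}(b_2V+e)}{\operatorname{Var}(e)},$$
the conditional variance of the observed outcome divided by that of the counterfactual outcome. Exogeneity implies $\kappa\ge1$. Smaller values arise when the choice of $Y_2$ partly offsets the error $e$.

Throughout, $W$ is bounded, $Y$ is continuously distributed and $\beta_1$ is bounded (Assumption 1). Some results also require nonzero slopes in the tails and either a continuous or a discrete instrument (Assumptions 2(C) and 2(D)).

## 3. Estimation Procedure

Let $\hat V_i$ be the OLS residuals of the first stage and $\hat\sigma^2$ their variance. At each threshold, fit a probit of $1\{Y_i\le y\}$ on $(1,X_i,Y_{2i},\hat V_i)$, and evaluate the fitted probability at $(1,x,y_2,v)$. The three-step estimator averages it over $v=\hat V_1,\dots,\hat V_n$. With one instrument, the maximum likelihood estimator comes from the same fit (Rivers and Vuong, 1988) and integrates over $v\sim N(0,\hat\sigma^2)$.

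We write $\hat F$ for either estimator. It is a step function with values $\hat F_k=\hat F(Y_{(k)})$ at the order statistics. It equals $0$ below $Y_{(1)}$ and $1$ from $Y_{(n)}$ on. If a probit likelihood in between has no maximizer, $\hat F_k$ is any limit point along a maximizing sequence.

On compact intervals, $\sqrt n(\hat F-F)$ converges to a Gaussian process $\mathbb G$, which depends on the version used. With $\|\cdot\|$ the supremum norm on $\mathbb R$, define the *exponent* $r_n$ by
$$\|\hat F-F\|=n^{-r_n}.$$

### 3.1. Continuous Instrument

Let $T_-$ and $T_+$ be independent with $P(T_\pm\le t)=t/(1+t)$ for $t\ge0$, and let $T=\max(T_-,T_+)$.

**Theorem 1.** *Under Assumptions 1 and 2(C), with probability tending to one the probit likelihood has a unique maximizer at each of $Y_{(1)},\dots,Y_{(n-1)}$, and*
$$r_n\ \Rightarrow\ \min\{\tfrac12,\xi(T)\}=\min\Big\{\frac12,\ \frac{1+2\rho\lambda+\lambda^2}{1-2\rho\lambda T+\lambda^2T^2}\Big\}.$$
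*In the linear model, define $r_n'$ by $|\int y\,d\hat F-\int y\,dF|=n^{-r_n'}$. Then $\min\{1/2,r_n'\}$ has the same limit.*

The limit is positive, so $\hat F$ is uniformly consistent. Since $T$ is unbounded, however, there is no $\delta>0$ for which $\|\hat F-F\|=O_p(n^{-\delta})$. This is so even when $\rho=0$.

The mechanism is as follows. At the lowest outcomes, $Z$ is close to one end of its support, at an approximately exponential distance. A probit with $k$ successes estimates the reduced-form coefficient of $Z$ as one would estimate an exponential rate. It returns the true value times $k/\Gamma_k$, where $\Gamma_k$ is a sum of $k$ standard exponentials.

Integrating out $V$ with $Y_2$ held fixed then moves $Z$ over the whole real line. The noisy coefficient thus enters the variance of a normal distribution that is evaluated at a distance of order $\sqrt{\log n}$ from its center. This puts the noise into the exponent of $n$.

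### 3.2. Discrete Instrument

Let $z^*$ be the support point of $Z$ that maximizes $\beta_2\gamma_2z$, and put
$$u^*=\Phi\Big(\operatorname{sgn}(\beta_2)\,\frac{y_2-\gamma_0-x'\gamma_1-z^*\gamma_2}{\sigma}\Big)\in(0,1).$$

**Theorem 2.** *Under Assumptions 1 and 2(D), $\hat F(Y_{(1)})\to_p u^*$. In particular, $\hat F$ is not uniformly consistent and $r_n\to_p0$.*

Here the lowest fit is quasi-separated in the sense of Albert and Anderson (1984). Its fitted probability becomes a step function of $v$, which has a nonvanishing average.

## 4. Monotonicity

Each method below turns $(\hat F_1,\dots,\hat F_n)$ into an increasing vector, which is extended to a step function as before. Its exponent is defined like $r_n$ and carries the same superscript as the estimator.

### 4.1. Monotone Rearrangement

Two operations go by this name. Wied (2022, Section 4.1) takes $\hat Q(u)=\inf\{y:\hat F(y)\ge u\}$ and computes $\int_0^11\{\hat Q(u)\le y\}\,du$. This is the running maximum $\hat F^{\max}_k=\max_{l\le k}\hat F_l$. The rearrangement of Chernozhukov et al. (2009, 2010), applied on the grid of outcomes, instead lets $\hat F^{\rm sort}_k$ be the $k$-th smallest fitted value.

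**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) Under Assumption 2(C), $r_n^{\max}\Rightarrow\min\{1/2,\xi(T_-)\}$. Under Assumption 2(D), $\hat F^{\max}(y)$ is inconsistent at every $y$ with $F(y)<u^*$, and $P(\hat Q(u)=Y_{(1)})\to1$ for every $u\in(0,u^*)$.*

*(b) We have $r_n^{\rm sort}\to_p\min\{1/2,\kappa\}$. Moreover, $\sqrt n(\hat F^{\rm sort}-F)\Rightarrow\mathbb G$ on every compact interval, and in $\ell^\infty(\mathbb R)$ if $\kappa>1/2$.*

With a discrete instrument, direct inversion therefore estimates a whole range of quantiles by the sample minimum.

**Remark 2.** No estimator improves on the exponent $\kappa$ uniformly over the model. Choose $y_n$ with $P(Y\le y_n)=n^{-1-\delta}$. Apply to $Y$ an increasing homeomorphism that is the identity above $y_n$ and changes $F$ somewhere by $F(y_n)/2$. Assumption 1 and $\kappa$ are preserved, and the two samples coincide with probability tending to one. By (A.1) below, $F(y_n)=n^{-\kappa(1+\delta)+o(1)}$. $\square$

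### 4.2. Isotonic Regression

Let $\hat F^{\rm iso}$ be the least squares projection of $(\hat F_1,\dots,\hat F_n)$ onto the increasing vectors. Its exponent is asymptotically a fixed function of $r_n$, whatever the design.

**Theorem 4.** *Under Assumption 1,*
$$r_n^{\rm iso}=\min\Big\{\frac12,\ \frac{\kappa(1+r_n)}{1+\kappa}\Big\}+o_p(1).$$
*Moreover, $\sqrt n(\hat F^{\rm iso}-F)\Rightarrow\mathbb G$ on every compact interval, and in $\ell^\infty(\mathbb R)$ if $\kappa>1$.*

For $\kappa>1$, isotonic regression turns an estimator that need not be uniformly consistent into a uniformly $\sqrt n$-consistent one. For $\kappa<1$, its exponent remains random under Assumption 2(C) and converges to $\kappa/(1+\kappa)<1/2$ under Assumption 2(D).

The reason for the gap to sorting is that isotonic regression spreads an outlying value over its neighbors. Sorting moves that value elsewhere and shifts the others by at most one position. Theorems 3(b) and 4 remain true whatever values in $[0,1]$ are reported for fits without a maximizer.

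## 5. Numerical Illustration

Consider $Y=1+X+Y_2+e$ and $Y_2=1+X+Z+V$, where $e$ and $V$ have unit variances and correlation $\varrho$. These are the simulation equations of Wied (2022) without censoring. We take $X$ and $Z$ independent and uniform. Then $\kappa=2+2\varrho$ and $\xi(t)=\kappa/(1-2\varrho t+t^2)$.

| $\varrho$ | $\kappa$ | Unconstrained | Running maximum | Isotonic | Sorted |
|---|---|---|---|---|---|
| $0.7$ | 3.4 | 0.42 | 0.24 | 0 | 0 |
| $0$ | 2.0 | 0.60 | 0.37 | 0 | 0 |
| $-0.7$ | 0.6 | 0.99 | 0.88 | 0.91 | 0 |

*Table 1: Probability that the limiting exponent is below $1/2$.*

The entries are computed from the theorems and are not simulated frequencies. The limits may be approached slowly, since the large parameter in the tail approximation is $\sqrt{\log n}$.

If instead $Z\in\{0,1\}$ and $y_2=x+1.5$, then $u^*=\Phi(-0.5)\approx0.31$. Direct inversion is then inconsistent for the lower quartile.

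## 6. Conclusion and Outlook

When IV-based DR uses all observed outcomes, a few extreme fits can determine the uniform error and even make its polynomial order random. Monotonization is then a first-order part of the estimator. Sorting attains the best exponent without tuning, and isotonic regression matches it if $\kappa\ge1$. Quantiles should be computed only after one of these steps, or after the extreme thresholds have been discarded.

We have not settled the Gaussian limits on $\mathbb R$ in the boundary cases $\kappa=1/2$ and $\kappa=1$. Several instruments, unbounded regressors and outcomes with mass points are also left for future work.

## A. Appendix

**Assumption 1.**

(a) The observations are i.i.d. from (2.1), with $\gamma_2\ne0$.

(b) $W$ is bounded with nonsingular covariance matrix, and $x$ is interior to the convex hull of the support of $X$.

(c) $\beta_0$ and $\beta_1$ are continuous on $\mathbb R$, and $\beta_1$ is bounded.

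**Assumption 2.** We have $\beta_2\neq0$, and $\beta_1(y)+\beta_2\gamma_1$ has limits without zero entries as $y\to\pm\infty$. In addition, one of the following holds.

(C) $W$ is supported on a compact rectangle and has a continuous positive density there.

(D) $Z$ has finite support, and given each value of $Z$, the vector $X$ has such a density on one common rectangle.

The regressors $X$ may be absent. Below, $C$ is a generic constant, $P_n$ is the empirical measure, $\bar\kappa=\min\{\kappa,1/2\}$, and "w.p.a.1" means with probability approaching one. A fit *exists* if its likelihood has a unique maximizer. Assumption 1 is in force throughout.

### A.1. Preliminaries

Normalize $\sigma=1$ and $EW=0$. Then $P(Y\le y\mid W,V)=\Phi(\eta_y)$, where
$$\eta_y=\alpha(y)+W'a(y)+cV,\qquad a(y)=\frac{(\beta_1(y)'+\beta_2\gamma_1',\ \beta_2\gamma_2)'}{\sqrt{1-\rho^2}},\qquad c=\frac{\beta_2+\rho}{\sqrt{1-\rho^2}}.$$
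The last entry $a_d$ of $a(y)$ is constant. Put $s^2=1+c^2=\kappa/(1-\rho^2)$.

For $y<y'$, the difference $\eta_{y'}-\eta_y$ is a nonnegative affine function of $W$ with mean $\alpha(y')-\alpha(y)$. Equivalence of norms gives $|a(y')-a(y)|\le C(\alpha(y')-\alpha(y))$. The function $\alpha$ is continuous and onto $\mathbb R$, and replacing $Y$ by $\alpha(Y)$ almost surely changes neither ranks nor uniform errors. So we assume that $\alpha(y)=y$ and that $a$ is Lipschitz. By Assumption 1(b), $F$ is then strictly increasing.

Replacing $Y$ by $-Y$ preserves $q$ and exchanges the two tails. We therefore usually treat only the lower tail.

Let $G(y)=E\,\Phi((y+W'a(y))/s)$ be the distribution function of $Y$, and let $p=\min(G,1-G)$. Since $F(y)=\Phi(\sqrt{1-\rho^2}\,y+O(1))$,
$$\log p(y)=-\frac{y^2}{2s^2}+O(1+|y|),\qquad \log\min(F,1-F)(y)=\kappa\log p(y)+O(1+|y|).\tag{A.1}$$
The derivative $\partial_y\eta_y$ is nonnegative with mean one. Hence, almost everywhere, $G'=p\,e^{O(1+|y|)}$ and $F'\le p^\kappa e^{C(1+|y|)}$. It follows that $F\circ G^{-1}$ is locally Lipschitz on $(0,1)$, and Hölder on $[0,1]$ of every order below $\min(\kappa,1)$.

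Put $f_k=F(Y_{(k)})$, with $f_k=0$ for $k\le0$ and $f_k=1$ for $k>n$. The uniform order statistics $G(Y_{(k)})$ have maximal spacing $O_p(\log n/n)$. The ratios $nG(Y_{(k)})/k$ and their reciprocals are $O_p(1)$ uniformly in $k$ (Shorack and Wellner, 1986). Thus, uniformly in $1\le k\le n/2$,
$$f_k,\ 1-f_{n+1-k}=(k/n)^\kappa n^{o_p(1)},\qquad \omega:=\max_l(f_{l+1}-f_l)\le n^{-\min(\kappa,1)+o_p(1)}.\tag{A.2}$$
Over compact sets of outcomes, the increments of $f$ are $O_p(\log n/n)$.

W.p.a.1 the vector $(1,X,Y_2,\hat V)$ is a nonsingular linear image of $(1,W,V)$. The fitted index is therefore that of the probit on $(1,W,V)$. Denote the coefficients of this probit by $\hat\theta=(\hat\alpha,\hat a,\hat c)$ and their true values by $\theta(y)$. With $z_0=(y_2-\gamma_0-x'\gamma_1)/\gamma_2$ and $w_0=(x',z_0)'$, define
$$\hat\zeta=\zeta(\hat\theta)=\frac{\hat\alpha+w_0'\hat a}{\sqrt{1+(\hat c-\hat a_d/\gamma_2)^2}} .$$
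Then $F(y)=\Phi(\zeta(\theta(y)))$.

**Lemma 1.** *For both estimators, $|\hat F-\Phi(\hat\zeta)|\le O_p(n^{-1/2})\,e^{-\hat\zeta^2/10}$, uniformly over all values of $\hat\theta$.*

*Proof.* Let $\hat z_0$ be the plug-in estimate of $z_0$. The fitted index at $(x,y_2,v)$ is
$$\hat\alpha+w_0'\hat a+(\hat c-\hat a_d/\gamma_2)\tilde v,\qquad \tilde v=\gamma_2(z_0-\hat z_0)+v\gamma_2/\hat\gamma_2 .$$
So the maximum likelihood estimator is $\Phi(\zeta^*)$ with $\zeta^*=(1+O_p(n^{-1/2}))\hat\zeta+O_p(n^{-1/2})$. The mean value theorem gives the bound in this case.

Uniformly over half-lines $H$, the weighted empirical process of the $V_i$ satisfies
$$|P_nH-PH|\le O_p(n^{-1/2})\min(PH,1-PH)^{1/4}$$
(Shorack and Wellner, 1986, Chapter 11). Write $\Phi(t_0+t_1v)=\int1\{u\le t_0+t_1v\}\varphi(u)\,du$. Jensen's inequality gives, uniformly in $(t_0,t_1)$,
$$|P_n\Phi(t_0+t_1V)-\Phi(t)|\le O_p(n^{-1/2})e^{-t^2/8},\qquad t=t_0/\sqrt{1+t_1^2}.$$
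At $v=\hat V_i$ we have $\tilde v=(\gamma_2/\hat\gamma_2)V_i+O_p(n^{-1/2})$ uniformly in $i$. The three-step estimator therefore lies between two such averages, each with $t$ of the form $\zeta^*$. $\square$

Let $M=\varphi/\Phi$. This function is decreasing and convex (Sampford, 1953). It satisfies $M(u)\le1+|u|$ and $M(-u)\le2(1+|u|)\Phi(u)$. For $u$ bounded above,
$$|M'(-u)|=M(-u)\,(M(-u)-u)\ge(1+u^2)\Phi(u)/C.\tag{A.3}$$

**Lemma 2.** *Let $R$ be a nonsingular linear image of $(1,W',V)'$, and write the fitted index as $\eta_y+\hat h(y)'R$. Let $\mathcal Y$ be a compact interval, and let $\eta^\pm$ be functions of $(W,V)$ with $\eta^-\le\eta_y+h'R\le\eta^+$ for $y\in\mathcal Y$ and $|h|\le\delta$. Put*
$$A=E\big[|R|^2(1+|\eta^-|+|\eta^+|)^2\Phi(\eta^+)\big],$$
*and let $b$ be the smallest eigenvalue of $E[\Phi(-\eta^+)|M'(-\eta^-)|RR']$. For $0<u\le\delta$, with probability at least $1-CA/(nb^2u^2)$, the fit exists and $|\hat h(y)|<u$ for all $y\in\mathcal Y$. Here $C$ depends only on $d$.*

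*Proof.* With $I_y=1\{Y\le y\}$, the score is
$$\psi_{y,h}=R\,\big[I_yM(\eta_y+h'R)-(1-I_y)M(-\eta_y-h'R)\big].$$
For $\bar y=\max\mathcal Y$, an envelope is $|R|[I_{\bar y}M(\eta^-)+M(-\eta^+)]$. Its second moment is at most $CA$.

The indicators form a VC class, and so do the monotone transforms of affine functions. The scores therefore have polynomial uniform covering numbers, with constants depending only on $d$. For such a class, $nE\sup|(P_n-P)\psi|^2$ is at most a constant times the second moment of the envelope (van der Vaart and Wellner, 1996, Section 2.6 and Theorems 2.10.20 and 2.14.1). So $\sup|(P_n-P)\psi_{y,h}|<bu$ with the stated probability.

We have $E\psi_{y,0}=0$, and monotonicity and convexity of $M$ give
$$h'(\psi_{y,h}-\psi_{y,0})\le-(1-I_y)\,|M'(-\eta^-)|\,(h'R)^2 .$$
Hence $h'E\psi_{y,h}\le-b|h|^2$. On the above event, $h'P_n\psi_{y,h}<0$ whenever $|h|=u$. The design then has full rank, and the strictly concave log-likelihood has its maximum inside this sphere. $\square$

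Fix $\varepsilon\in(0,1/4)$ and put $K=\lceil n^\varepsilon\rceil$. Let $g$ equal $\hat F$ on $J_n=[Y_{(K+1)},Y_{(n-K)})$ and $F$ elsewhere, and let $\Delta=\|g-F\|$. Define $g_k$ like $f_k$, and put
$$g_k^+=\max_{l\le k}g_l,\qquad g_k^-=\min_{l\ge k}g_l .$$
Since $f$ is increasing, $|g_k^\pm-f_k|\le\Delta$.

**Lemma 3.**

*(a) W.p.a.1 the fit exists throughout $J_n$. Uniformly on $J_n$, $\Phi(\hat\zeta)/F\to_p1$. Moreover, $\Delta\le n^{-\bar\kappa+o_p(1)}$.*

*(b) On compact intervals $\sqrt n(g-F)\Rightarrow\mathbb G$, a continuous Gaussian process with positive variances. If $\kappa>1/2$, this holds in $\ell^\infty(\mathbb R)$ and $\mathbb G(\pm\infty)=0$.*

*(c) We have $g_k^\pm-g_k=o_p(n^{-1/2})$ uniformly over $Y_{(k)}$ in a compact interval, and over all $k$ if $\kappa>1/2$.*

*Proof.* (a) For $j\ge0$, apply Lemma 2 with $\mathcal Y=[-j-1,-j]$, $R=(1,W',V)'$, $\delta=1/(1+j)$ and $\eta^\pm=-j+cV\pm(C+\delta|V|)$. Put $p_j=e^{-j^2/(2s^2)}$.

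Bound the powers of $|V|$ by $Ce^{|V|}$ and use
$$E\,e^V\Phi(t_0+t_1V)=e^{1/2}\Phi\big((t_0+t_1)/\sqrt{1+t_1^2}\big)$$
with $t_1=|c|+\delta$. This gives $A\le p_je^{C(1+j)}$. On the event $|V-cj/s^2|\le1$ we have $\eta^\pm=-j/s^2+O(1)$. Restricting to this event and using (A.3) gives $b\ge p_je^{-C(1+j)}$.

Take $u=Le^{C_1(1+j)}(np_j)^{-1/2}$ with $L$ fixed and $C_1$ large. The intervals that meet $\{p\ge n^{\varepsilon/2-1}\}$ have $j=O(\sqrt{\log n})$, so $u\le\delta$ on all of them for large $n$. Their failure probabilities sum to at most $C/L^2$. The set $\{p\ge n^{\varepsilon/2-1}\}$ contains $J_n$ w.p.a.1. Hence, uniformly on $J_n$,
$$|\hat\theta-\theta(y)|\le O_p(1)\,e^{C|y|}(np(y))^{-1/2}\le n^{-\varepsilon/4+o_p(1)}.$$
The gradient of $\zeta$ near $\theta(y)$ is $O(1+|y|)$, so $\Phi(\hat\zeta)/F\to_p1$. By (A.1) and Lemma 1,
$$\sqrt n\,|g-F|(y)\le O_p(1)\big\{e^{C|y|}p(y)^{\kappa-1/2}+e^{-y^2/C}\big\}.\tag{A.4}$$
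Since $p\ge1/n$ on $J_n$ w.p.a.1, the bound on $\Delta$ follows.

(b) On a compact interval, $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly. The scores in Lemma 2 form a Donsker class and are $L^2$-continuous in $(y,h)$. Expanding the score equation gives, uniformly,
$$\hat\theta-\theta(y)=\mathcal I(y)^{-1}P_n\psi_{y,0}+o_p(n^{-1/2}),$$
where the information matrix $\mathcal I(y)$ is continuous and positive definite.

The delta method now gives the Gaussian limit. For the three-step estimator, one also uses that probit functions of $(W,V)$ form a Donsker class that is $L^2$-continuous in the coefficients. The score has mean zero given $(W,V)$, so it is uncorrelated with the first-stage and averaging terms. Its coefficient is nonzero, so the variance is positive. If $\kappa>1/2$, the braces in (A.4) tend to zero as $|y|\to\infty$, which extends the convergence to $\mathbb R$.

(c) If $l\le k$ and $g_l>g_k$, then $0\le f_k-f_l\le2\Delta\to_p0$ and $g_l-g_k\le(g_l-f_l)-(g_k-f_k)$. As $F$ is strictly increasing, the asymptotic equicontinuity implied by (b) makes this $o_p(n^{-1/2})$. $\square$

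Every estimator considered vanishes below $Y_{(1)}$ and so has error at least $f_1$. By (A.2) and Lemma 3(b),
$$r_n\le\bar\kappa+o_p(1).\tag{A.5}$$
The same bound holds for each monotone version that equals $\hat F+o_p(n^{-1/2})$ at some fixed point.

### A.2. The Extreme Fits

In this subsection Assumption 2(C) holds. Let $w^*$ be the corner of the rectangle that maximizes $w'a(-\infty)$. For a low threshold $y$, define
$$\tau=-\frac{y+a(y)'w^*}{s^2},\qquad S_j=\tau a_j(y)(w_j^*-W_j)\ge0,\qquad N=V-c\tau .$$
Put $S=(1,S_1,\dots,S_d,N)'$ and $\Sigma=S_1+\dots+S_d$. Then $\tau\to\infty$ as $y\to-\infty$, and
$$\eta_y=-\tau+cN-\Sigma/\tau .$$
Let $S^*=(1,S_1^*,\dots,S_d^*,N^*)'$ have independent entries, with $S_j^*$ standard exponential and $N^*$ centered normal with variance $s^{-2}$.

**Lemma 4.** *As $y\to-\infty$, $G(y)\sim C_0\tau^{-d-1}e^{-s^2\tau^2/2}$ for some $C_0>0$. If $\phi$ has polynomial growth and $B(S)\le C+C|N|+(1-\delta)\Sigma$ for some $\delta>0$, then*
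$$\frac{E[\phi(S)\,\Phi(\eta_y+B(S)/\tau)]}{G(y)}\to E\big[\phi(S^*)e^{B(S^*)}\big].$$

*Proof.* Write the numerator as an integral over $(S_1,\dots,S_d,N)$ and take out the factor $f_W(w^*)\Phi(-\tau)\varphi(c\tau)/\prod_j(\tau|a_j(y)|)$, where $f_W$ is the density of $W$. The remaining integrand is $\phi(S)$ times
$$\frac{f_W(W)}{f_W(w^*)}\cdot\frac{\Phi(-\tau+cN+(B-\Sigma)/\tau)}{\Phi(-\tau)}\cdot e^{-c\tau N-N^2/2}.$$
For bounded $t$, $\Phi(-\tau+t)/\Phi(-\tau)\sim e^{\tau t-t^2/2}$. The display therefore converges pointwise to $\exp(B-\Sigma-s^2N^2/2)$.

By log-concavity, $\Phi(-\tau+t)\le\Phi(-\tau)e^{tM(-\tau)}$ for all $t$, and $\tau\le M(-\tau)\le\tau+1$. So the display is at most $C\exp(C|N|-\delta\Sigma-N^2/2)$, and dominated convergence applies. The case $\phi=1$, $B=0$ gives the formula for $G$. $\square$

In particular, if $G(y)/G(\bar y)$ is bounded away from $0$ and $\infty$, then
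$$\tau(y)-\tau(\bar y)=O(1/\tau(\bar y)).\tag{A.6}$$

Define $\chi_k^\pm$ by $\Phi(\hat\zeta)=n^{-\chi_k^-}$ at $Y_{(k)}$ and $\Phi(-\hat\zeta)=n^{-\chi_k^+}$ at $Y_{(n-k)}$. Let $(\Gamma_k^-)$ and $(\Gamma_k^+)$ be the arrival times of two independent unit Poisson processes.

**Lemma 5.** *Fix an integer $L\ge1$ and $u\in(0,1/4]$.*

*(a) For $k\le L$, the fits at $Y_{(k)}$ and $Y_{(n-k)}$ exist w.p.a.1, and jointly $\chi_k^\pm\Rightarrow\kappa/q(1-k/\Gamma_k^\pm)$.*

*(b) With probability at least $1-C/(Lu^2)-o(1)$, these fits exist for all $L<k\le K$ and satisfy $\chi_k^\pm\ge(1-2\varepsilon)\kappa/\max_{|t|\le u}q(t)-o(1)$.*

*Proof.* Take $S$ and $\tau$ at a threshold $\bar y\to-\infty$, and let $G(y)/G(\bar y)\in[1/2,1]$. Suppose that a fitted index is $\eta_y+h'S/\tau$ with bounded $h=(h_0,\dots,h_{d+1})'$. Then
$$\hat\alpha+w_0'\hat a=y+O(1),\qquad \hat a_d=a_d(1-h_d),\qquad \hat c=c+o(1).$$
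Since $1+(c-a_d(1-h_d)/\gamma_2)^2=q(h_d)/(1-\rho^2)$, we obtain, uniformly over bounded $h$,
$$\log\Phi(\hat\zeta)=\big(\kappa/q(h_d)+o(1)\big)\log G(y).\tag{A.7}$$

(a) Take $y=\bar y$ with $G(y)=1/n$. Lemma 4 at the threshold $G^{-1}(t/n)$, together with (A.6), shows that for each $t>0$,
$$nP(nG(Y)\le t,\ S\in\cdot\,)\to tP(S^*\in\cdot\,)\quad\text{weakly}.$$
So the points $(nG(Y_i),S_i)$ converge to a unit Poisson process with i.i.d. marks (Resnick, 1987, Proposition 3.21). The vectors $S_{[1]},\dots,S_{[L]}$ of the $L$ lowest observations therefore converge to independent copies of $S^*$. The same argument applies to both tails at once and gives independent limits, because the tail events are disjoint.

Parametrize the index at $Y_{(k)}$ as $\eta_y+h'S/\tau$, and fix $h$ in $\mathcal H=\{h_1,\dots,h_d<1\}$. Each of the $k$ successes has $\eta_y=-\tau+O_p(1)$. Up to a term free of $h$, they contribute $h'\sum_{i\le k}S_{[i]}+o_p(1)$ to the log-likelihood.

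By Lemma 4,
$$nE\,\Phi(\eta_y+h'S/\tau)\to\Lambda(h):=Ee^{h'S^*}=e^{h_0+h_{d+1}^2/(2s^2)}\prod_{j=1}^d(1-h_j)^{-1}.$$
The same dominated convergence argument gives $nE\,\Phi(\eta_y+h'S/\tau)^2\to0$. Thus the $n$ fitted probabilities have sum $\Lambda(h)+o_p(1)$ and maximum $o_p(1)$, and the failures contribute $-\Lambda(h)+o_p(1)$. The centered log-likelihood is
$$h'\sum_{i\le k}S_{[i]}-\Lambda(h)+o_p(1).$$

Pointwise convergence in probability of concave functions on an open convex set is uniform on compact subsets (Pollard, 1991). Applied after subtracting the linear term, this makes the remainder locally uniform on $\mathcal H$. The leading part is strictly concave, and its maximizer solves
$$\Lambda(h)=k,\qquad \frac1{1-h_j}=\frac1k\sum_{i\le k}S_{[i],j}\quad(1\le j\le d),\qquad h_{d+1}=\frac{s^2}k\sum_{i\le k}N_{[i]}.$$
This solution is tight in $\mathcal H$. By concavity, the fit exists w.p.a.1 and differs from it by $o_p(1)$. Hence $\hat h_d\Rightarrow1-k/\Gamma_k^-$ jointly in $k$, and (A.7) gives the claim.

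(b) For small $\pi$, let $\mathcal Y=\{\pi/2\le G\le\pi\}$, and take $S$ and $\tau$ at its right endpoint $\bar y$. For $y\in\mathcal Y$,
$$\eta_y-\eta_{\bar y}=-s^2(\tau(y)-\tau)-\sum_j\Big(\frac{a_j(y)}{a_j(\bar y)}-1\Big)\frac{S_j}{\tau}.$$
By (A.6) and Assumption 2, this is at most $(C+\Sigma/4)/\tau$ in absolute value. So Lemma 2 applies with $R=S/\tau$, $\delta=1/4$ and $\eta^\pm=\eta_{\bar y}\pm(C+|N|+\Sigma/2)/\tau$.

Lemma 4 gives $A\le CE[|S|^4\Phi(\eta^+)]\le C\pi$. On $\{|S|\le2\}$ we have $\eta^\pm=-\tau+O(1)$, so (A.3) and Lemma 4 give $b\ge\pi/C$. The failure probability is thus at most $C/(n\pi u^2)$.

Sum this over $\pi=2^iL/n\le 2n^{2\varepsilon-1}$, $i\ge0$. The total is at most $C/(Lu^2)$. With probability at least $1-C/L-o(1)$, all $G(Y_{(k)})$ with $L<k\le K$ lie in $[L/(2n),n^{2\varepsilon-1}]$. Now apply (A.7). $\square$

### A.3. Proofs of the Theorems

*Proof of Theorem 1.* Fix $\delta>0$. Choose $\varepsilon$ and $u$ small and then $L$ large. By Lemmas 1, 3(a) and 5 and by (A.2), the following holds with probability at least $1-\delta$ for large $n$: all fits exist, and
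$$\hat F-F=\sum_{k\le L}n^{-\chi_k^-}1_{[Y_{(k)},Y_{(k+1)})}-\sum_{k\le L}n^{-\chi_k^+}1_{[Y_{(n-k)},Y_{(n-k+1)})}+\mathcal R,\qquad\|\mathcal R\|\le n^{-\bar\kappa+\delta}.\tag{A.8}$$
Letting $n\to\infty$, then $L\to\infty$, then $\delta\to0$ gives
$$\min(r_n,\bar\kappa)\Rightarrow\min(\bar\kappa,\chi^-,\chi^+),\qquad \chi^\pm=\inf_k\frac{\kappa}{q(1-k/\Gamma_k^\pm)}.$$
Since $k/\Gamma^\pm_k\to1$, we have $\chi^\pm\le\kappa$. Together with (A.5), this yields $r_n\Rightarrow\min(1/2,\chi^-,\chi^+)$.

Put $T_\pm=\sup_kk/\Gamma_k^\pm-1$. For a unit Poisson process, $P(\sup_kk/\Gamma_k>v)=1/v$ for $v\ge1$ (Pyke, 1959), so $T_\pm$ have the stated law. The numbers $1-k/\Gamma_k^\pm$ lie in $[-T,1]$ and have infimum $-T$. By convexity, the supremum of $q$ over them lies between $q(-T)$ and $\max\{q(-T),q(1)\}$. As $\kappa/q(1)=1$, the limit equals $\min\{1/2,\xi(T)\}$.

In the linear model, $\alpha$ is affine and the error of the mean is $-\int(\hat F-F)\,dy$. The sample range is $O_p(\sqrt{\log n})$, and the tails of $F$ outside it integrate to $n^{-\kappa+o_p(1)}$. So $\int|\mathcal R|\le n^{-\bar\kappa+\delta+o_p(1)}$ on the event (A.8).

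Each of the $2L$ intervals in (A.8) has $G$-measure $n^{-1+o_p(1)}$, and $G'=n^{-1+o_p(1)}$ on it. Its length is therefore $n^{o_p(1)}$. The smallest exponents in the two sums have independent atomless limits, so the sums do not cancel. Hence $\min(r_n',\bar\kappa)$ has the stated limit. If $\kappa<1/2$, then $\rho\lambda<0$ and $\xi(T)<\kappa$ almost surely, so truncation at $1/2$ gives the same limit. $\square$

*Proof of Theorem 2.* Given $Z=z$, the model is a probit in $(1,X,V)$. Lemma 4 and the existence argument in Lemma 5(a) apply to it with $X$ in place of $W$. For $z\ne z^*$, the value of $\tau$ exceeds that for $z^*$ by the constant $a_d(z^*-z)/s^2>0$. Hence $P(Z=z^*\mid Y\le y)\to1$ as $y\to-\infty$.

Below $G^{-1}(t/n)$ there is an observation with probability tending to $1-e^{-t}$, while the expected number with $Z\neq z^*$ tends to zero. As $t$ is arbitrary, the lowest observation has $Z=z^*$ w.p.a.1.

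Write the index at $Y_{(1)}$ as an affine function of $(X,V)$ plus $\hat a_d(Z-z^*)$. The observations with $Z=z^*$ contribute a log-likelihood that is free of $\hat a_d$ and has a unique maximizer w.p.a.1. All other observations are failures. Their contribution is negative, and for bounded remaining coefficients it tends to zero exactly when $\hat a_d/a_d\to+\infty$.

Along every maximizing sequence, the affine part therefore converges and $\hat a_d/a_d\to+\infty$. It follows that
$$\hat\zeta\to\operatorname{sgn}(a_d)|\gamma_2|(z_0-z^*)=\Phi^{-1}(u^*).$$
Lemma 1 gives $\hat F_1\to_pu^*$, whereas $f_1\to_p0$. $\square$

*Proof of Theorem 3.* (a) The discrete case follows from Theorem 2, because $\hat F^{\max}\ge\hat F_1$ on $[Y_{(1)},\infty)$.

In the continuous case, $\sup(\hat F^{\max}-F)=\sup(\hat F-F)$ since $F$ is increasing. On the event (A.8),
$$\sup(F-\hat F^{\max})\le\|\mathcal R\|+1-f_{n-L-1}.$$
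So only the first sum in (A.8) matters, and the previous proof gives $\min(r_n^{\max},\bar\kappa)\Rightarrow\min\{1/2,\xi(T_-)\}$. Since $\hat F$ is uniformly consistent, $\hat F_k^{\max}=g_k^+$ on compact intervals w.p.a.1. By Lemma 3(c), the bound (A.5) applies and removes the truncation.

(b) The vectors $(\hat F_k)$ and $(g_k)$ differ in at most $3K$ entries. If $k+3K\le n$, at least $k$ of the first $k+3K$ entries of $\hat F$ are therefore at most $g^+_{k+3K}$. Otherwise $g^+_{k+3K}=1$. With the symmetric argument,
$$g^-_{k-3K}\le\hat F_k^{\rm sort}\le g^+_{k+3K}.$$
Thus $\|\hat F^{\rm sort}-F\|\le\Delta+(3K+1)\omega\le n^{-\bar\kappa+\varepsilon+o_p(1)}$, where $\varepsilon$ is arbitrary.

On compact intervals, $f_{k+3K}-f_{k-3K}=o_p(n^{-1/2})$. If $\kappa>1/2$ and $\varepsilon$ is small, this holds for all $k$ by (A.2). Lemma 3(b) and (c) then give $\hat F^{\rm sort}=g+o_p(n^{-1/2})$ uniformly on the respective sets. This proves the Gaussian limits, and (A.5) gives the matching bound on the exponent. $\square$

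*Proof of Theorem 4.* Write $D=n^{-r_n}$, and let $\operatorname{Av}(i,j)$ be the mean of $\hat F_i,\dots,\hat F_j$. We use the formula
$$\hat F^{\rm iso}_k=\max_{i\le k}\min_{j\ge k}\operatorname{Av}(i,j)$$
(Robertson et al., 1988). It also shows that isotonic regression is a contraction in the supremum norm.

Let $2K\le m\le k\le n-m$. A window with one endpoint at $k$ contains at most $K+1$ indices where $\hat F$ and $g$ differ. They differ there by at most $D$, and if the window contains any such index, its length is at least $m/2$. Since $\min_{j\ge k}\operatorname{Av}(k,j)\le\hat F_k^{\rm iso}\le\max_{i\le k}\operatorname{Av}(i,k)$,
$$g_k^--4KD/m\le\hat F_k^{\rm iso}\le g_k^++4KD/m.\tag{A.9}$$

*Gaussian limits.* Take $m=\lceil n^{1/2+2\varepsilon}\rceil$, so that $KD/m=o(n^{-1/2})$. Lemma 3 gives the limit on compact intervals.

If $\kappa>1$ and $\varepsilon$ is small, then $f_m=o_p(n^{-1/2})$, and so $g_m^+=o_p(n^{-1/2})$ by (A.4). For $k<m$, both $g_k$ and $\hat F_k^{\rm iso}$ lie in $[0,g_m^++4K/m]$. The upper tail is symmetric. Hence $\|\hat F^{\rm iso}-g\|=o_p(n^{-1/2})$.

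*Upper bound on the error.* By (A.9), monotonicity and (A.2),
$$\|\hat F^{\rm iso}-F\|\le\Delta+\omega+\frac{4KD}m+f_m+(1-f_{n-m})\le n^{\varepsilon+o_p(1)}\Big\{n^{-\bar\kappa}+\frac Dm+\Big(\frac mn\Big)^\kappa\Big\}.$$
The last two terms in braces are equal at $m_0=n^{(\kappa-r_n)/(1+\kappa)}$. Their common value is $n^{-e_n}$, where $e_n=\kappa(1+r_n)/(1+\kappa)$.

Take $m=\lceil\max(m_0,n^{2\varepsilon})\rceil$ and let $\varepsilon\to0$. Since $e_n\le\kappa+o_p(1)$ by (A.5), we obtain $r_n^{\rm iso}\ge\min(1/2,e_n)-o_p(1)$.

*Lower bound on the error.* By the Gaussian limit, (A.5) applies and gives $r_n^{\rm iso}\le\bar\kappa+o_p(1)$. Fix $\delta>0$. On the event $r_n\ge\bar\kappa-\delta$ we have $\min(1/2,e_n)\ge\bar\kappa-\delta$, so the claim holds there up to $\delta$.

Consider the event $r_n<\bar\kappa-\delta$, and take $\varepsilon<\delta/(2+2\kappa)$. The statements below hold on this event, apart from a set of vanishing probability. Let $F^\circ$ equal $\Phi(\hat\zeta)$ on $J_n$ and $\hat F$ elsewhere. By Lemma 1 and contraction, its isotonic regression is within $O_p(n^{-1/2})$ of $\hat F^{\rm iso}$.

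The error $D$ exceeds $\Delta$, $f_{K+1}$ and $1-f_{n-K}$ by a power of $n$. By symmetry, we may therefore assume that $F^\circ_k\ge D/2$ for some $k\le K$. Put $m=\lceil m_0\rceil$, which exceeds $K$ by a power of $n$.

For $k\le j\le m$, the mean of $F_k^\circ,\dots,F_j^\circ$ is at least $D/(2m)$. For $j>m$, at least a quarter of the indices $l\in\{k,\dots,j\}$ lie in $[m/2,n-K)$. For these, Lemma 3(a) gives $F_l^\circ\ge f_{\lceil m/2\rceil}/2$. The isotonic regression of $F^\circ$ at $k$ is thus at least
$$\min\{D/(2m),\ f_{\lceil m/2\rceil}/8\}=n^{-e_n+o_p(1)}.$$
By (A.2), this exceeds $f_k\le f_K$ by a power of $n$. Consequently
$$\|\hat F^{\rm iso}-F\|+O_p(n^{-1/2})\ge n^{-e_n+o_p(1)}.$$
Together with $r_n^{\rm iso}\le1/2+o_p(1)$, this gives $r_n^{\rm iso}\le\min(1/2,e_n)+o_p(1)$. Letting $\delta\to0$ completes the proof. $\square$
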